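# Correlation-Robust Allocation with Costly Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal allocates one good to one of $I$ agents without money and can verify their private types at a cost. Favored-agent mechanisms are known to be optimal when the types are independent, and robustly optimal when only their ranges and bounds on their means are known. We study the case in which the types lie in $[0,H]$, each marginal distribution is known or belongs to a given closed convex set, and the dependence is arbitrary. The principal maximizes her worst-case expected payoff over ex-post incentive compatible mechanisms. We show that lotteries over favored-agent mechanisms can then lose a factor of order $\sqrt I$, and no more. We introduce *ladder mechanisms*, in which the highest competing net report determines who is favored. Some ladder mechanism always guarantees half of the optimal value. It even guarantees half of a Bayesian benchmark, and against this benchmark one half is best possible for ex-post mechanisms. If every agent belongs to a class of at least $k$ agents with the same cost and marginal information, ladder mechanisms are optimal up to $2H/(k+1)$, and we determine the limiting value. Finally, in every instance the principal can ignore all but $O(\varepsilon^{-5})$ agents at a loss of at most $\varepsilon H$. This yields an additive polynomial-time approximation scheme for known, finitely supported marginals.

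## 1. Introduction

A principal ("she") must give a grant, a position or a project to one of several agents. Every agent ("he") wants it and privately knows his type, which is the value he would create. Money cannot be used, but the principal can pay to verify a claim. Ben-Porath, Dekel and Lipman [7] show that with independent types a *favored-agent mechanism* is optimal. One agent receives the good unverified unless a rival's report, net of the verification cost, exceeds a threshold. In that case the highest net report is verified and wins.

Bayrak, Koçyiğit, Kuhn and Pınar [5] argue that independence is implausible in most applications, and they ask whether this simple design survives without it. They show that it does if the principal knows only the ranges of the types and bounds on their means. For these ambiguity sets, however, there is a worst-case distribution under which the types are deterministic, and the optimal guarantee can be attained without verifying anyone.

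This paper considers a principal who knows more. She may know the distribution of each agent's type exactly, as in [7], or up to any closed convex set of distributions. She knows nothing about the dependence between the types. The answer to the question of [5] then changes, because *the principal can profit from correlation without knowing it*.

To see why, suppose that high types are rare and expensive to verify. If different agents tend to be high in different scenarios, then some agent is often high, and verification pays. If they tend to be high together, then one high report is free evidence about the others, and verification can be skipped. A single mechanism can hedge between these cases, but it must sometimes waive verification *because* a rival reports a high type. A favored-agent mechanism does the opposite.

Our contributions are as follows. Throughout, types lie in $[0,H]$ and mechanisms are ex-post incentive compatible.

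(i) We introduce ladder mechanisms, in which an agent's chance of receiving the good unverified is a function of the highest net report of his rivals. For any number of agents, any costs and any marginal ambiguity set, some ladder mechanism guarantees half of the optimal value. For known, finitely supported marginals it solves a linear program of polynomial size. The guarantee also holds against a larger Bayesian benchmark, for which the constant $1/2$ is sharp.

(ii) We show that the largest possible ratio between the optimal value and the best guarantee of a lottery over favored-agent mechanisms is of order $\sqrt I$. With $K$ distinct verification costs it is of order $K$.

(iii) If each agent has at least $k-1$ replicas, ladder mechanisms are optimal up to $2H/(k+1)$. As $k$ grows, the optimal value and the Bayesian benchmark converge to the same limit, for which we give a variational formula.

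(iv) Without any replicas, every instance has a shortlist of $O(\varepsilon^{-5})$ agents that preserves the optimal value up to $\varepsilon H$. For known, finitely supported marginals, the problem can thus be solved to any fixed accuracy $\varepsilon H$ in polynomial time, although it has exponentially many variables.

*Literature Review.* Costly verification goes back to Townsend [17]. The model of [7] has been extended in many directions under independence; see Hu and Li [12] for a recent extension and further references. Distributional ambiguity is studied by Bayrak, Güler and Pınar [4], in [5], and by Chen, Hu and Yang [9], who treat known means and note that the optimal payoff under correlation is unknown. The idea that correlated information can substitute for verification is not new. Kattwinkel and Knoepfle [13] study one agent and a principal who holds a correlated signal. Niemeyer and Preusser [15] study allocation without money among agents with correlated types. In both papers the joint distribution is known.

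The correlation-robust criterion is due to Carroll [8]. For auctions, Bei et al. [6] obtain constant-factor approximations, and He and Li [11] obtain asymptotically optimal mechanisms. Comparing ex-post mechanisms with a worst-case Bayesian optimum follows Chung and Ely [10]; see also Bachrach et al. [3]. We are not aware of earlier results on allocation with costly verification under general marginal information and unknown dependence.

We borrow several tools. Separable lower bounds on the payoff are the standard dual certificates in this literature [8]. Our upper bound decouples the agents by pricing the good, as in ex ante relaxations [1] and the bound of Lai and Robbins [14] on dependent maxima. Discarding the reports of randomly chosen candidates is a familiar device in impartial selection [2].

Section 2 sets up the model. Section 3 treats general marginal ambiguity sets, Section 4 adds replicated agents, and Section 5 constructs shortlists. Section 6 concludes. All proofs are in the appendix.

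*Notation.* We write $\mathcal I=\{1,\dots,I\}$ and $x^+=\max\{x,0\}$. The vector $\boldsymbol t_{-i}$ is $\boldsymbol t$ without its $i$th entry. Random variables carry tildes. A distribution on the real line is identified with its distribution function.

## 2. Problem Statement and Preliminaries

There are $I\ge2$ agents. Agent $i$ has type $t_i\in[0,H]$ and verification cost $c_i>0$, and we call $t_i-c_i$ his *net type*. As in [5], a mechanism consists of Borel functions $p_i,q_i:[0,H]^I\to[0,1]$. Here $p_i$ is the probability that agent $i$ receives the good, and $q_i$ is the probability that he receives it and is verified. A detected liar loses the good. A mechanism is *feasible* if, for all $i$, $\boldsymbol t$ and $t_i'$,

$$q_i(\boldsymbol t)\le p_i(\boldsymbol t),\qquad \sum_{j\in\mathcal I} p_j(\boldsymbol t)\le1,\tag{FC}$$

$$p_i(\boldsymbol t)\ge p_i(t_i',\boldsymbol t_{-i})-q_i(t_i',\boldsymbol t_{-i}).\tag{IC}$$

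Its payoff is $\Pi(\boldsymbol t)=\sum_i\big(p_i(\boldsymbol t)t_i-q_i(\boldsymbol t)c_i\big)$.

For each $i$, let $\mathcal P_i$ be a nonempty, convex and weakly closed set of distributions on $[0,H]$. The *marginal ambiguity set* $\mathcal P$ consists of all distributions on $[0,H]^I$ whose $i$th marginal lies in $\mathcal P_i$ for every $i$. This covers known marginals, Wasserstein balls around estimated marginals, moment bounds, and the support-only and Markov sets of [5]. The *guarantee* of a mechanism is $\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\Pi(\tilde{\boldsymbol t})]$, and the principal solves

$$z^\star=\sup_{(\boldsymbol p,\boldsymbol q)\text{ feasible}}\ \inf_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}[\Pi(\tilde{\boldsymbol t})].\tag{MDP}$$

Write $\underline{\mathbb E}_i[u]=\inf_{F\in\mathcal P_i}\mathbb E_F[u]$. If $\Pi(\boldsymbol t)\ge\sum_iu_i(t_i)$ for all $\boldsymbol t$, then the guarantee is at least $\sum_i\underline{\mathbb E}_i[u_i]$.

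Let $M(\boldsymbol t)=\max_i(t_i-c_i)^+$ and $M_{-i}(\boldsymbol t)=\max_{j\ne i}(t_j-c_j)^+$. A *floor mechanism* is given by Borel functions $\phi_i(\boldsymbol t_{-i})\ge0$ with $\sum_i\phi_i(\boldsymbol t_{-i})\le1$. It gives the good to agent $i$ unverified with probability $\phi_i(\boldsymbol t_{-i})$. With the remaining probability, it verifies the first agent with the highest net type and gives him the good, provided that $M(\boldsymbol t)>0$. The next lemma is the ex-post version of a reduction in [7].

**Lemma 1.** *Every floor mechanism is feasible, and its payoff is*

$$\Pi(\boldsymbol t)=M(\boldsymbol t)+\sum_i\phi_i(\boldsymbol t_{-i})\big(t_i-M(\boldsymbol t)\big).\tag{1}$$

*On a product of finite type sets, the payoff of any feasible mechanism is bounded above pointwise by that of a floor mechanism.*

**Definition 1 (Favored-Agent Mechanism).** A favored-agent mechanism has a favored agent $i^\star$ and a threshold $\nu^\star$. If $\max_{j\ne i^\star}(t_j-c_j)<\nu^\star$, then $i^\star$ receives the good unverified. If this maximum exceeds $\nu^\star$, an agent with the highest net type is verified and receives it. One of the two rules is fixed for the case of equality.

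We denote by $z^{\rm FA}$ the supremum of the guarantees of lotteries over favored-agent mechanisms.

**Definition 2 (Ladder Mechanism).** A ladder mechanism is a floor mechanism with $\phi_i(\boldsymbol t_{-i})=a_i(M_{-i}(\boldsymbol t))$ for some *schedules* $a_i:[0,H]\to[0,1]$.

We denote by $z^{\rm L}$ the supremum of their guarantees. A favored-agent mechanism with a positive threshold is a ladder with a single rung: one schedule drops from one to zero, and the others vanish.

All agents except at most one face the same level $M(\boldsymbol t)$. Hence schedules define a ladder mechanism whenever

$$a_j(\nu')+\sum_ia_i(\nu)\le1\qquad\forall j,\nu,\nu'.\tag{2}$$

If $\nu=M(\boldsymbol t)=t_j-c_j>0$ and $\nu'=M_{-j}(\boldsymbol t)$, then (1) becomes

$$\Pi(\boldsymbol t)=\nu+a_j(\nu')c_j+\sum_{i\ne j}a_i(\nu)(t_i-\nu).\tag{3}$$

**Example 1.** Let $H=4$. Agent 1 has type $1$ surely and cost $4$. Agents 2 and 3 have cost $2$, and each has type $4$ with probability $1/3$ and type $0$ otherwise. If $\tilde t_2=\tilde t_3$, favoring agent 1 earns at most $\frac23\cdot1+\frac13\cdot2$, and favoring another agent earns at most $\frac13\cdot4$. Thus $z^{\rm FA}=4/3$.

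Now use the schedules $a_1(\nu)=\mathbf 1_{\nu<2}$ and $a_2(\nu)=a_3(\nu)=\frac18\mathbf 1_{\nu\ge2}$. The payoff is $1$, $7/4$ or $5/2$ when zero, one or two of agents 2 and 3 are high. It is affine in this number, so its expectation is $3/2$ under every dependence structure.

This ladder is optimal. Give probability $1/2$ to $t_2=t_3=0$ and probability $1/6$ to each other scenario. Then $\mathbb E[M]=1$. In the expectation of (1), the three floors used in scenario $(1,0,0)$ have coefficients $1/2$, $1/3$ and $1/3$, and all other floors have nonpositive coefficients. Hence $z^\star=3/2$. $\square$

We compare mechanisms with a benchmark that is at least $z^\star$. For a product distribution $\mathbb G$, let $\mathrm{OPT}(\mathbb G)$ be the optimal expected payoff when (IC) need only hold in expectation over $\tilde{\boldsymbol t}_{-i}$. This is the Bayesian problem of [7]. The *Bayesian benchmark* is

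$$z^{\rm B}=\inf\Big\{\sum_\omega\pi_\omega\mathrm{OPT}(\mathbb G^\omega)\ :\ \sum_\omega\pi_\omega\mathbb G^\omega\in\mathcal P\Big\},$$

where the infimum is over finite mixtures of product distributions. Here nature must generate all dependence through a public state $\omega$, and the principal designs a Bayesian mechanism after seeing the state.

**Definition 3 (Cover).** A random level $\tilde\nu\in[0,H]$ *covers* a random vector $\tilde{\boldsymbol s}\in[0,H]^I$ if, almost surely and for all $i$,

$$\tilde s_i-c_i\le\tilde\nu\qquad\text{and}\qquad\mathbb E[\tilde s_i\mid\tilde\nu]\le\tilde\nu.$$

Suppose that the types are covered by $\tilde\nu$ and are independent given $\tilde\nu$. Then neither verifying an agent nor trusting him is worth more than $\tilde\nu$. We also allow nature to cover a lowered version of the types and to pay for the difference. Let $D(F,G)=\int_0^H(G(x)-F(x))^+\,dx$. For $L\in\{1,\infty\}$, with $\infty\cdot0=0$, define

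$$v_L=\min\Big\{\mathbb E[\tilde\nu]+L\sum_iD(F_i,\mathrm{law}(\tilde s_i))\ :\ F_i\in\mathcal P_i\ \forall i,\ \ \tilde\nu\text{ covers }\tilde{\boldsymbol s}\Big\}.$$

To state the dual problem, associate with a continuous function $u_i$ the quantities

$$h_i(\nu,y)=\max\big\{\mathbb E[u_i(\tilde s)]:\ 0\le\tilde s\le\min\{H,\nu+c_i\},\ \mathbb E[\tilde s]\le y\big\},\qquad b_i(\nu)=h_i(\nu,\nu).\tag{4}$$

Call $\boldsymbol u$ *admissible* if each $u_i$ is nondecreasing and Lipschitz, and $\sum_ib_i(\nu)\le\nu$ for all $\nu\in[0,H]$.

**Proposition 1.** *We have $z^\star\le z^{\rm B}\le v_1\le v_\infty$. Moreover, $v_\infty$ is the supremum of $\sum_i\underline{\mathbb E}_i[u_i]$ over admissible $\boldsymbol u$, and $v_1$ is its maximum over admissible $\boldsymbol u$ with $1$-Lipschitz components.*

The next lemma turns dual solutions into schedules. The natural candidate for $a_i(\nu)$ is the multiplier of the mean constraint in (4), but these multipliers may sum to more than one. The proof repairs this by ironing over intervals of levels.

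**Lemma 2 (Ironing).** *For every admissible $\boldsymbol u$ there are Borel functions $a_i\ge0$ and nondecreasing functions $\beta_i$ such that, for all $\nu\in[0,H]$, we have $\sum_ia_i(\nu)\le1$, $\sum_i\beta_i(\nu)=\nu$ and*

$$u_i(t)\le\beta_i(\nu)+a_i(\nu)(t-\nu)\qquad\forall i,\ \forall t\in[0,\min\{H,\nu+c_i\}].\tag{5}$$

*Agents with the same $u_i$ and $c_i$ receive the same $a_i$.*

## 3. Marginal Ambiguity Sets

Consider the following problem over bounded Borel functions on $[0,H]$.

$$\begin{aligned}\sup_{\boldsymbol u,\ \boldsymbol a\ge0,\ \boldsymbol\beta\ge0}\quad&\sum_i\underline{\mathbb E}_i[u_i]\\ \text{s.t.}\quad&u_i(t)\le\beta_i(\nu)+a_i(\nu)\min\{t-\nu,c_i\}+(t-c_i-\nu)^+&&\forall i,t,\nu\\&\sum_ia_i(\nu)\le1,\qquad\sum_i\beta_i(\nu)\le\nu&&\forall\nu\end{aligned}\tag{LP}$$

No constraint involves the types of two different agents.

**Theorem 1.** *For every marginal ambiguity set, (LP) has a feasible solution with objective value at least $z^{\rm B}$. For any feasible solution, the schedules $a_i/2$ define a ladder mechanism whose guarantee is at least half of the objective value. In particular,*

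$$\tfrac12z^{\rm B}\le z^{\rm L}\le z^\star\le z^{\rm B}.$$

Halving the schedules serves two purposes. It ensures (2), and it leaves enough verification to pay for the fact that the top agent faces a lower level than his rivals.

**Remark 1.** Suppose that the marginals are known and have $n$ support points in total. The proof of the guarantee uses the constraints only for $t$ in the support of agent $i$ and for $\nu$ equal to zero or to a positive net type that can occur. Keep only these constraints, and set $\boldsymbol a=0$ at all other levels. Then (LP) becomes a linear program with $O(n^2)$ variables and constraints, and Theorem 1 remains valid. $\square$

No other class of feasible mechanisms can improve the constant against $z^{\rm B}$.

**Proposition 2.** *For every $\eta>0$ there is an instance with known two-point marginals in which $z^\star\le(\frac12+\eta)z^{\rm B}$.*

In contrast to ladder mechanisms, favored-agent mechanisms do not secure any constant fraction of $z^\star$.

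**Theorem 2.**

*(i) For every marginal ambiguity set, if the costs take $K$ distinct values, then*

$$z^\star\le z^{\rm B}\le\min\big\{3+\sqrt{8I},\ 3+2K\big\}\,z^{\rm FA}.$$

*(ii) For every $n\ge2$ there is an instance with $I=n^2$ agents, $K=n$ distinct costs and known two-point marginals in which $z^{\rm FA}\le2$ and $z^{\rm L}\ge n/4$.*

The instance in (ii) has $n$ groups of agents whose types lie on widely separated scales. A ladder favors each group at its own scale and collects a constant from every group. A favored-agent mechanism must commit to one agent before hearing any report.

## 4. Marginal Ambiguity Sets with Replicated Agents

Say that agents $i$ and $j$ belong to the same *class* if $c_i=c_j$ and $\mathcal P_i=\mathcal P_j$. This does not restrict the dependence between their types. When classes are large, each agent needs only a small floor, and the loss in Theorem 1 disappears.

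**Theorem 3.** *If every class contains at least $k$ agents, then*

$$v_\infty-\frac{2H}{k+1}\le z^{\rm L}\le z^\star\le z^{\rm B}\le v_\infty,$$

*where*

$$v_\infty=\min\big\{\mathbb E[\tilde\nu]\ :\ \mathrm{law}(\tilde{\boldsymbol t})\in\mathcal P,\ \ \tilde\nu\text{ covers }\tilde{\boldsymbol t}\big\}.\tag{6}$$

The error bound does not depend on the number of classes. The value (6) does not depend on their sizes, because a cover constrains only the pairs $(\tilde\nu,\tilde t_i)$. Hence (6) is the exact limit of $z^\star$ under replication. In the limit, nature can do no better than to draw one scalar factor and make the types conditionally independent, and she loses nothing by revealing the factor.

**Remark 2.** Replicate the agents of Example 1. Let $\tilde\nu=2$ with probability $2/3$, in which case the risky types are independent and uniform on $\{0,4\}$. Otherwise let $\tilde\nu=1$ and let them vanish. This cover has mean $5/3$. It is optimal, because every cover satisfies $\tilde\nu\ge1+\frac12\mathbb E[\tilde t_2\mid\tilde\nu]$, as one checks separately for $\tilde\nu<2$ and $\tilde\nu\ge2$. Thus $z^{\rm L}\to5/3$, while $z^{\rm FA}$ stays at $4/3$. $\square$

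**Remark 3.** For the Markov ambiguity set of [5] with lower mean bounds $\underline\mu_i$, the constant $\max_i\underline\mu_i$ covers the deterministic type vector $\underline{\boldsymbol\mu}$. Proposition 1 then recovers the optimal value $\max_i\underline\mu_i$ found there. Only one level matters, which explains why one rung is enough. $\square$

## 5. Shortlists

We return to arbitrary marginal ambiguity sets and seek mechanisms that are arbitrarily close to optimal. A mechanism *uses the shortlist* $\mathcal J\subseteq\mathcal I$ if it ignores the reports of all other agents and never allocates to them.

**Theorem 4.** *For every marginal ambiguity set and every integer $N\ge2$, there is a feasible mechanism that uses a shortlist of at most $3N^5$ agents, depends on their reports only after rounding them down to multiples of $H/N$, and has guarantee at least $z^\star-5H/N$.*

The proof starts from a separable lower bound on the payoff of a nearly optimal mechanism. Only a few agents have a large influence on this bound. The others act jointly as an outside option for the influential agents, and a small weighted subset of them can reproduce this option. Their reports determine its value, and a lottery over favored-agent mechanisms delivers that value. To preserve incentives, the agents who may be favored are drawn first and have no say in the valuation.

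**Corollary 1.** *Fix $\varepsilon>0$. For rational costs and known, finitely supported rational marginals, a feasible mechanism with guarantee at least $z^\star-\varepsilon H$ can be computed in polynomial time.*

**Remark 4.** Theorem 4 relies on the dependence being unknown. Suppose instead that the types are independent and equal $1$ with probability $1/I$ and $0$ otherwise, and that $c_i=1/2$. Verification earns at least $(1-1/e)/2$, whereas a shortlist $\mathcal J$ earns at most $|\mathcal J|/I$.

The additive error also cannot be replaced by a multiplicative one. In the instance of Theorem 2(ii), part (i) shows that a shortlist $\mathcal J$ guarantees at most $2(3+\sqrt{8|\mathcal J|})$. A constant fraction of $z^\star$ therefore requires $\Omega(I)$ agents. $\square$

## 6. Conclusions

The robust optimality of favored-agent mechanisms does not extend from support and mean information to general marginal information. A better informed principal can gain by letting the strongest competing claim determine whom she trusts. This secures half of the optimal value in every instance and all of it in the limit of large classes.

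We have not found an exactly optimal mechanism for general finite markets, and we do not know the complexity of computing one. The constant $1/2$ is shown to be sharp only against $z^{\rm B}$, so ladder mechanisms may do better against $z^\star$. The exponent in Theorem 4 has not been optimized. Selecting Pareto robustly optimal mechanisms in the sense of [5] also remains open for these ambiguity sets.

## Appendix. Proofs

We use the following case of the minimax theorem [16]. If $X$ is compact and convex, $Y$ is convex, and $\Phi:X\times Y\to\mathbb R$ is affine and continuous in each argument, then $\min_X\sup_Y\Phi=\sup_Y\min_X\Phi$.

### Proof of Lemma 1

A floor mechanism satisfies $p_i-q_i=\phi_i(\boldsymbol t_{-i})\le p_i$, which gives (IC). Conditions (FC) and (1) are immediate. Conversely, given a feasible mechanism on finite type sets, put $\phi_i(\boldsymbol t_{-i})=\min_{t_i}p_i(t_i,\boldsymbol t_{-i})$. Then $\sum_i\phi_i\le1$, and (IC) gives $q_i\ge p_i-\phi_i$. Therefore

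$$\Pi\le\sum_i\phi_it_i+\sum_i(p_i-\phi_i)(t_i-c_i)\le\sum_i\phi_it_i+\Big(1-\sum_i\phi_i\Big)M.\qquad\square$$

### Proof of Proposition 1

We use two descriptions of $D$. Since $\mathbb E_F[u]-\mathbb E_G[u]=\int_0^H u'(G-F)$, the number $D(F,G)$ is the maximum of $\mathbb E_F[u]-\mathbb E_G[u]$ over nondecreasing $1$-Lipschitz $u$. It also equals $\mathbb E[(\tilde t-\tilde s)^+]$ under the quantile coupling of $\tilde t\sim F$ and $\tilde s\sim G$.

**Step 1 (Duality).** Let $\mathcal Q$ be the set of laws of $(\tilde\nu,\tilde{\boldsymbol s})$ under which $\tilde\nu$ covers $\tilde{\boldsymbol s}$. The conditional mean constraint says that $\mathbb E[(\tilde s_i-\tilde\nu)f(\tilde\nu)]\le0$ for all continuous $f\ge0$. Hence $\mathcal Q$ is convex and weakly compact. We have

$$v_L=\min_{\boldsymbol F\in\prod_i\mathcal P_i,\ \mathbb Q\in\mathcal Q}\ \sup_{\boldsymbol u}\ \sum_i\mathbb E_{F_i}[u_i]+\mathbb E_{\mathbb Q}\Big[\tilde\nu-\sum_iu_i(\tilde s_i)\Big].$$

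The supremum is over nondecreasing Lipschitz functions, with Lipschitz constant at most one if $L=1$. Exchange the minimum and the supremum. For fixed $\boldsymbol u$, the minimum equals

$$\sum_i\underline{\mathbb E}_i[u_i]+\inf_\nu\Big(\nu-\sum_ib_i(\nu)\Big).\tag{7}$$

Indeed, conditioning on $\tilde\nu$ gives one inequality. A constant $\tilde\nu$ with independent maximizers of (4) gives the other.

Expression (7) is unchanged when a constant is added to any $u_i$. We may thus normalize its second term to zero, which proves both dual formulas. For $L=1$, normalize instead $u_i(0)=0$. As (7) is continuous in the uniform norm, the Arzelà–Ascoli theorem shows that the supremum is attained.

**Step 2 (Inequalities).** Clearly $v_1\le v_\infty$. A feasible mechanism is Bayesian incentive compatible under every product distribution, so $z^\star\le z^{\rm B}$.

To prove $z^{\rm B}\le v_1$, take a minimizer for $v_1$ and round $\tilde\nu$ up to a multiple of $H/n$. The rounded level still covers $\tilde{\boldsymbol s}$. Redraw the $\tilde s_i$ independently given $\tilde\nu$, keeping their conditional laws. Then generate $\tilde t_i\sim F_i$ from $\tilde s_i$ by the quantile coupling, using independent randomness for each $i$. The law of $\tilde{\boldsymbol t}$ lies in $\mathcal P$ and is a finite mixture of product distributions indexed by $\tilde\nu$.

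Condition on $\tilde\nu=\nu$. Consider a Bayesian incentive compatible mechanism with interim probabilities $\hat p_i(t_i)$ and $\hat q_i(t_i)$, and let $\varphi_i=\inf\hat p_i$. As $\hat q_i\ge\hat p_i-\varphi_i$ and $\tilde s_i-c_i\le\nu$,

$$\hat p_i\tilde t_i-\hat q_ic_i\le(\hat p_i-\varphi_i)(\tilde t_i-c_i)+\varphi_i\tilde t_i\le(\hat p_i-\varphi_i)\nu+\varphi_i\tilde s_i+(\tilde t_i-\tilde s_i)^+.$$

Take conditional expectations and sum over $i$. The payoff in this state is at most $\nu+\sum_i\mathbb E[(\tilde t_i-\tilde s_i)^+\mid\tilde\nu=\nu]$. Thus $z^{\rm B}\le v_1+H/n$ for every $n$. $\square$

### Proof of Lemma 2

The function $h_i$ is nondecreasing in both arguments and concave in the second. It is Lipschitz in both: truncate $\tilde s$ to reduce $\nu$, and scale $\tilde s$ down to reduce $y$. Let $\sigma_i(m,y)\ge0$ be the right derivative of $h_i(m,\cdot)$ at $y$.

**Step 1 (Comparing slopes).** We claim that $\sigma_i(m,y)\ge\sigma_i(y,y)$ whenever $y<m$. Let $\ell$ and $\ell'$ be the right tangent lines at $y$ of $h_i(m,\cdot)$ and $h_i(y,\cdot)$. They dominate $u_i$ on the respective ranges in (4). If $\tilde s$ attains $h_i(m,y)$, then

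$$\ell(y)=\mathbb E[u_i(\tilde s)]\le\mathbb E[\ell(\tilde s)]\le\ell(y).$$

Hence $u_i(\tilde s)=\ell(\tilde s)$ almost surely, and so $u_i(s)=\ell(s)$ for some $s\le y$. We obtain $\ell'(s)\ge\ell(s)$, while $\ell'(y)\le\ell(y)$. If $s<y$, this proves the claim. If $s=y$, then $h_i(y,y)=h_i(m,y)$, and the claim follows from $h_i(y,\cdot)\le h_i(m,\cdot)$.

**Step 2 (Schedules).** The map $m\mapsto\sigma_i(m,m)$ is a supremum of continuous difference quotients and is therefore lower semicontinuous. It vanishes at $H$. Thus

$$\mathcal R=\Big\{m\in[0,H]:\sum_i\sigma_i(m,m)\le1\Big\}$$

is closed and contains $H$. Put $m(\nu)=\min(\mathcal R\cap[\nu,H])$.

Suppose that $m=m(\nu)>\nu$ for some $\nu$. By Step 1, $\sum_i\sigma_i(m,y)>1$ for all $y\in[\nu,m)$. Letting $y\uparrow m$ shows that the left derivatives of the functions $h_i(m,\cdot)$ at $m$ sum to at least one. The right derivatives sum to at most one. A common convex combination of the two gives supergradients $\alpha_i(m)\ge0$ with $\sum_i\alpha_i(m)=1$. There are only countably many such $m$. For all other $m\in\mathcal R$, put $\alpha_i(m)=\sigma_i(m,m)$. Define

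$$a_i(\nu)=\alpha_i(m(\nu)),\qquad\ell_i^\nu(t)=b_i(m(\nu))+a_i(\nu)(t-m(\nu)),\qquad\gamma_i(\nu)=\ell_i^\nu(\nu).$$

The $a_i$ are Borel, sum to at most one, and have the asserted symmetry. Since $\ell_i^\nu\ge h_i(m(\nu),\cdot)$, inequality (5) holds with $\gamma_i$ in place of $\beta_i$. Admissibility gives $\sum_i\gamma_i(\nu)\le\nu$, because the slopes sum to one whenever $m(\nu)>\nu$.

**Step 3 (Intercepts).** Each $\gamma_i$ is nondecreasing. To see this, let $\nu'<\nu$. If $m(\nu')\ge\nu$, then $\ell_i^{\nu'}=\ell_i^\nu$, and this line has nonnegative slope. Otherwise,

$$\gamma_i(\nu')\le b_i(m(\nu'))\le b_i(\nu)\le h_i(m(\nu),\nu)\le\gamma_i(\nu).$$

Fill the jumps of the path $\nu\mapsto\boldsymbol\gamma(\nu)$ with line segments, and continue it beyond $\boldsymbol\gamma(H)$ in the direction $(1,\dots,1)$. The resulting curve is totally ordered coordinatewise. On it, the coordinate sum takes each value in $[0,H]$ exactly once. Let $\boldsymbol\beta(\nu)$ be the point with sum $\nu$. Then $\boldsymbol\beta$ is nondecreasing and $\boldsymbol\beta(\nu)\ge\boldsymbol\gamma(\nu)$, so (5) holds. $\square$

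### Proof of Theorem 1

Take an admissible $1$-Lipschitz $\boldsymbol u$ with objective value $v_1\ge z^{\rm B}$, and apply Lemma 2. Subtract $\beta_i(0)$ from both $u_i$ and $\beta_i$. These constants sum to zero, so the objective is unchanged, and now $\boldsymbol\beta\ge0$. The first constraint of (LP) is (5) for $t\le\nu+c_i$. For larger $t$ it follows from (5) at $\nu+c_i$ and the Lipschitz property.

Now take any feasible solution. The schedules $a_i/2$ satisfy (2). It suffices to show that $\sum_iu_i(t_i)\le2\Pi(\boldsymbol t)$ for all $\boldsymbol t$. If $M(\boldsymbol t)=0$, the constraints at level zero give $\sum_iu_i(t_i)\le\sum_ia_i(0)t_i=2\Pi(\boldsymbol t)$.

Otherwise let $j$, $\nu$ and $\nu'$ be as in (3). Use level $\nu'$ for agent $j$ and level $\nu$ for all others:

$$u_j(t_j)\le\beta_j(\nu')+a_j(\nu')c_j+\nu-\nu'\le\nu+a_j(\nu')c_j,$$

$$\sum_{i\ne j}u_i(t_i)\le\nu+\sum_{i\ne j}a_i(\nu)(t_i-\nu).$$

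By (3), applied to the halved schedules, the right-hand sides sum to $2\Pi(\boldsymbol t)$. $\square$

### Proof of Proposition 2

Let $r\ge2$ be an integer, $n=r^2$ and $x_k=n^k$. Agent $k\in\{1,\dots,n\}$ has cost $(r-1)x_k$. His type is $rx_k$ with probability $1/(nx_k)$ and zero otherwise. An additional agent $0$ has cost $H=rx_n$. His type is $H$ with probability $1/H$ and zero otherwise.

**Step 1 (Upper bound on $z^\star$).** Make the events $E_k=\{\tilde t_k>0\}$, $k\ge1$, disjoint. Let agent $0$ be high with probability $x_k/H$ given $E_k$, and never outside these events. This distribution has the required marginals. Moreover, $\mathbb E[M]=1$ and $\mathbb E[\tilde t_0-M\mid\tilde{\boldsymbol t}_{-0}]=0$, so agent $0$ contributes nothing to the expected sum in (1).

Agent $k\ge1$ has mean $1/r$, and on $E_k$ all agents other than $0$ and $k$ are low. He therefore contributes at most $1/r$ times the sum of his floors in the scenarios $(0,0,\dots,0)$ and $(H,0,\dots,0)$. The floors in each scenario sum to at most one. Lemma 1 gives $z^\star\le1+2/r$.

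**Step 2 (Lower bound on $z^{\rm B}$).** Let $\mathbb G$ be a product distribution on the same supports. Write $g_k=\mathbb G(\tilde t_k>0)$, $y=\mathbb E_{\mathbb G}[\tilde t_0]$ and $w=\mathrm{OPT}(\mathbb G)$. Always allocating to agent $k$ shows that $g_kx_k\le w/r$.

Call $k$ *small* if $x_k\le rw$ and *large* otherwise. At most one $x_k$ lies in $(w/r,rw]$, and the values $x_k\le w/r$ sum to at most $2w/r$. Hence $\sum_{\rm small}g_kx_k\le3w/r$. Also, $g_k\le w/(rx_k)$ gives $\sum_{\rm large}g_k\le2/n$.

Favor agent $0$ with threshold $rw$, resolving equality in his favor. Counting only the scenarios with at most one high large agent yields $w\ge(1-2/n)(y+\sum_{\rm large}g_kx_k)$. Therefore

$$y+\sum_{k=1}^ng_kx_k\le\Big(\frac n{n-2}+\frac3r\Big)\mathrm{OPT}(\mathbb G).$$

Over any mixture in $\mathcal P$, the left-hand side averages to $2$. Thus $\liminf_{r\to\infty}z^{\rm B}\ge2$, which proves the claim. $\square$

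### Proof of Theorem 2

**Part (i).** Take a feasible solution of (LP) with value at least $z^{\rm B}$. Order the agents so that $c_1\le\dots\le c_I$. For an integer $g\ge1$, let $\mathcal K=\{c_g,c_{2g},\dots\}$. Fix $\boldsymbol t$, put $\nu=M(\boldsymbol t)$, and bound each $u_i(t_i)$ in one of three ways.

- If $c_i\le\nu$, the constraint at level $\nu$ gives $u_i(t_i)\le\beta_i(\nu)+a_i(\nu)\nu$. These bounds sum to at most $2\nu$.
- If $t_i>c_i\ge\kappa>\nu$ for some $\kappa\in\mathcal K$, the constraint at level $\kappa$ gives $u_i(t_i)\le(\beta_i(\kappa)/\kappa+a_i(\kappa))t_i$.
- Otherwise, the constraint at level zero gives $u_i(t_i)\le a_i(0)t_i+(t_i-c_i)^+$. The last term is at most $\nu$. It is nonzero only if $c_i>\nu$ and $\mathcal K\cap(\nu,c_i]=\emptyset$, which holds for at most $g-1$ agents.

Put $\theta_i=a_i(0)+\sum_{\kappa\in\mathcal K}(\beta_i(\kappa)/\kappa+a_i(\kappa))$. We have shown that

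$$\sum_iu_i(t_i)\le(g+1)M(\boldsymbol t)+\sum_i\theta_it_i,\qquad\sum_i\theta_i\le1+2|\mathcal K|.$$

A favored-agent mechanism with threshold $0$ earns at least $M(\boldsymbol t)$. Favoring agent $i$ with threshold $H$ earns $t_i$. Mixing these mechanisms with weights proportional to $g+1$ and $\theta_i$ gives $z^{\rm B}\le(g+2+2|\mathcal K|)z^{\rm FA}$. For $g=1$ the factor is $3+2K$. For $g=\lceil\sqrt{2I}\rceil$ it is at most $3+\sqrt{8I}$, because $|\mathcal K|\le I/g$.

**Part (ii).** Form $n$ groups of $n$ agents, and let $x_k=n^{2k-1}$. Each member of group $k$ has cost $(n-1)x_k$. His type is $nx_k$ with probability $1/(nx_k)$ and zero otherwise. Every agent has mean one. If the members of each group have equal types, then $\mathbb E[M]\le1$. A favored-agent mechanism earns at most $t_{i^\star}+M(\boldsymbol t)$, so $z^{\rm FA}\le2$.

Give each member of group $k$ the schedule $a_i(\nu)=\frac1{2n}\mathbf 1_{\nu=x_k}$. Then (2) holds. Let $N_l$ be the number of high members of group $l$, and let $k$ be the largest index with $N_k\ge1$.

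If $N_k=1$, the top agent is verified with probability at least $1/2$. If $N_k\ge2$, each high member of group $k$ has floor $1/(2n)$. In both cases $\Pi\ge N_kx_k/2$. Moreover, $\sum_{l<k}N_lx_l\le\sum_{l<k}n^{2l}\le x_k$. Hence $\Pi\ge\frac14\sum_lN_lx_l$, which also holds if no agent is high. The right-hand side has expectation $n/4$ under every $\mathbb P\in\mathcal P$. $\square$

### Proof of Theorem 3

If $D(F_i,\mathrm{law}(\tilde s_i))=0$ for all $i$, the quantile couplings give $\tilde t_i\sim F_i$ with $\tilde t_i\le\tilde s_i$. A cover of $\tilde{\boldsymbol s}$ then covers $\tilde{\boldsymbol t}$. This proves (6). By Proposition 1, only the lower bound on $z^{\rm L}$ remains.

Let $\boldsymbol u$ be admissible. The quantity $b_i(\nu)$ is convex in $u_i$, and $\underline{\mathbb E}_i[u_i]$ is concave in $u_i$. Averaging the $u_i$ within classes therefore preserves admissibility and does not decrease the objective. After this averaging, Lemma 2 gives functions $a_i$ that agree within classes, so $a_i\le1/k$.

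With $\lambda=k/(k+1)$, the schedules $\lambda a_i$ satisfy (2). If $\nu=M(\boldsymbol t)>0$, then (3), (5) and $c_j\le H$ give

$$\Pi(\boldsymbol t)\ge\lambda\Big(\nu+\sum_ia_i(\nu)(t_i-\nu)-a_j(\nu)c_j\Big)\ge\lambda\Big(\sum_iu_i(t_i)-\frac Hk\Big).$$

If $M(\boldsymbol t)=0$, then $\Pi(\boldsymbol t)=\lambda\sum_ia_i(0)t_i\ge\lambda\sum_iu_i(t_i)$. Taking the supremum over $\boldsymbol u$ and using $v_\infty\le H$, we obtain

$$z^{\rm L}\ge\frac{kv_\infty-H}{k+1}\ge v_\infty-\frac{2H}{k+1}.\qquad\square$$

### Proof of Theorem 4

Rescale so that $H=1$. Put $\varepsilon=1/N$, $\delta=N^{-4}$ and $\Gamma=\{0,\varepsilon,\dots,1\}$. We may assume that $z^\star>5\varepsilon$, since otherwise it suffices never to allocate.

A feasible mechanism on $\Gamma^I$ remains feasible when applied to reports that are rounded down, and its payoff at the true types is at least its payoff at the rounded types. We therefore work on $\Gamma$. For a function $u$ on $\Gamma$, the quantity $\underline{\mathbb E}_i[u]$ refers to the rounded type.

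**Step 1 (A separable lower bound).** Let $\mathcal U$ be the set of all $\boldsymbol u$ such that $\sum_iu_i(t_i)\le\Pi(\boldsymbol t)$ on $\Gamma^I$ for some feasible mechanism on $\Gamma^I$. This set is a polyhedron. For marginals $\boldsymbol G$ on $\Gamma$, let

$$R(\boldsymbol G)=\max_{\boldsymbol u\in\mathcal U}\sum_i\mathbb E_{G_i}[u_i].\tag{8}$$

By linear programming duality, $R(\boldsymbol G)$ is the optimal guarantee on the grid for the known marginals $\boldsymbol G$. It is a maximum of finitely many linear functions and is thus continuous.

Suppose that $\boldsymbol G$ is obtained by rounding $\boldsymbol F\in\prod_i\mathcal P_i$. Any feasible mechanism induces a grid mechanism as follows. Given grid reports, draw each agent's type independently from $F_i$ conditioned on his reported cell, using the report itself if the cell has probability zero. Then average $\boldsymbol p$ and $\boldsymbol q$ over these draws.

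This preserves (FC) and (IC) and loses at most $\varepsilon$ relative to the payoff at the drawn types. Under any coupling of $\boldsymbol G$, the drawn types have marginals $\boldsymbol F$. Hence $R(\boldsymbol G)\ge z^\star-\varepsilon$.

By continuity, this bound holds on the closure of the convex set of rounded marginals. The minimax theorem now gives $\boldsymbol u\in\mathcal U$ with $\sum_i\underline{\mathbb E}_i[u_i]\ge z^\star-2\varepsilon>0$. Payoffs are at most one, so $\sum_i\max u_i\le1$. After shifting the $u_i$ by constants and applying Lemma 1, we have a floor mechanism on $\Gamma^I$ and functions $u_i\le0$ with

$$\Pi(\boldsymbol t)\ge1+\sum_iu_i(t_i),\qquad1+\sum_i\underline{\mathbb E}_i[u_i]\ge z^\star-2\varepsilon>0.\tag{9}$$

Define $h_i$ and $b_i\le0$ as in (4), with $\tilde s$ restricted to $\Gamma$. For $m\in\Gamma$, let $a_i(m)\ge0$ be the right derivative of $h_i(m,\cdot)$ at $m$, and put $\ell_i^m(t)=b_i(m)+a_i(m)(t-m)$.

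The concave function $h_i(m,\cdot)$ is nonpositive and piecewise linear with breakpoints in $\Gamma$. Thus $\varepsilon a_i(m)\le-b_i(m)$ and $a_i(1)=0$. As $m\le1-\varepsilon$ whenever $a_i(m)>0$, we obtain for all $t\in\Gamma$

$$\ell_i^m(t)\ge Nb_i(m),\qquad\text{and}\qquad\ell_i^m(t)\ge u_i(t)\ \text{ if }t\le m+c_i.\tag{10}$$

**Step 2 (The shortlist).** Let $S(m)=\{j:b_j(m)\ge-\delta\}$, which grows with $m$. Let $m_0$ be the largest $m\in\Gamma$ such that $m=0$ or $\sum_{j\in S(m)}b_j(m-\varepsilon)<-1$. Put $S=S(m_0)$, $B=\mathcal I\setminus S$ and $b_S=\sum_{j\in S}b_j$.

By (9), $\sum_jb_j(1)=\sum_j\max u_j\ge-1$. Hence at most $1/\delta$ agents lie outside $S(1)$. By the maximality of $m_0$, each set $S(m)\setminus S(m-\varepsilon)$ with $m>m_0$ also has at most $1/\delta$ elements. The same inequalities show that $b_S(m_0)\ge-1$. In summary,

$$|B|\le(N+1)/\delta,\qquad b_S(m_0)\ge-1,\qquad b_S(m_0-\varepsilon)<-1\ \text{ if }m_0>0.\tag{11}$$

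Consider the weights $\boldsymbol\lambda\in\mathbb R^S_+$ that satisfy

$$\sum_{j\in S}\lambda_jb_j(m)=b_S(m)\ \ \forall m\in\Gamma,\qquad\sum_{j\in S}(\lambda_j-1)\underline{\mathbb E}_j[u_j]=0,\qquad\lambda_jb_j(m_0)\ge-\delta\ \ \forall j\in S.$$

This polyhedron contains $(1,\dots,1)$ and no line, so it has a vertex $\boldsymbol\lambda$. Let $C$ be its support. There are $N+2$ equations, so at most $N+2$ agents in $C$ have $\lambda_jb_j(m_0)>-\delta$. By (11), at most $1/\delta$ agents have equality. The shortlist $B\cup C$ thus has at most $(N+2)N^4+N+2\le3N^5$ members.

Write $u_B=\sum_{i\in B}u_i(t_i)$ and

$$T(\boldsymbol t)=1+u_B+\sum_{j\in C}\lambda_ju_j(t_j).$$

By (9), the worst-case expectation of $T$ is at least $z^\star-2\varepsilon$. It remains to construct a feasible mechanism on $B\cup C$ whose payoff is at least $T-3\varepsilon$ on the grid.

**Step 3 (Mechanisms with an outside option).** For $m\in\Gamma$, draw the types of the agents in $S$ independently from distributions that attain $b_j(m)$. Average the mechanism in (9) over these draws, and keep only the allocations to $B$. This gives a feasible mechanism $\mathcal M^m$ for the agents in $B$. Let $\Pi^m(\boldsymbol t_B)\ge0$ be its payoff and $r^m(\boldsymbol t_B)$ the probability that it does not allocate.

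An agent $j\in S$ contributed $\mathbb E[\phi_j\tilde t_j+(p_j-\phi_j)(\tilde t_j-c_j)]$ to the averaged payoff. This is at most $m\,\mathbb E[p_j]$, because $\phi_j$ is independent of $\tilde t_j$, $\mathbb E[\tilde t_j]\le m$ and $\tilde t_j-c_j\le m$. Hence (9) gives

$$\Pi^m(\boldsymbol t_B)+r^m(\boldsymbol t_B)\,m\ge1+u_B+b_S(m).\tag{12}$$

**Step 4 (The mechanism).** For $j\in C$, define the score $\hat u_j=\max\{\lambda_ju_j,-N\delta\}$, which takes values in $[-N\delta,0]$. By (10) and $\lambda_jb_j(m_0)\ge-\delta$,

$$\hat u_j(t)\le\lambda_j\ell_j^m(t)\qquad\text{if }m\ge m_0\text{ and }t\le m+c_j.\tag{13}$$

The mechanism proceeds as follows.

1. For each $m\in\Gamma\setminus\{1\}$, draw a *nominee* $j(m)\in C$ with probabilities proportional to $\lambda_ja_j(m)$. If these weights all vanish, draw none. Independently, draw $\xi$ uniformly from $[0,\varepsilon)$.
2. Sum the scores of all agents in $C$ who are not nominees, and round the sum down to the lattice $\xi+\varepsilon\mathbb Z$. Let $y$ be the least level in $\Gamma\cap[m_0,1]$ at which $b_S(y)$ is at least the rounded sum. If there is none, let $y=1$.
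3. Run $\mathcal M^y$ among the agents in $B$.
4. If the good remains unallocated and $y>0$, put $m=y-\varepsilon$. If an agent in $C$ other than $j(m)$ reports a net type above $m$, verify the highest net report in $C$ and allocate accordingly. Otherwise give the good unverified to $j(m)$, if he exists.

Fix the draws in stage 1. An agent in $B$ cannot affect $y$ and faces the feasible mechanism $\mathcal M^y$. A nominee cannot affect $y$ either, so his probability of an unverified allocation does not depend on his report. The other agents never receive the good unverified. Thus (FC) and (IC) hold for all draws, and hence on average.

**Step 5 (The payoff).** Fix $\boldsymbol t\in\Gamma^I$. The payoff is nonnegative, so we may assume that $T(\boldsymbol t)\ge0$. Compare the mechanism with an *ideal rule* that uses the full score $\sigma=\sum_{j\in C}\hat u_j(t_j)$ in stage 2.

There are at most $N$ nominees, so the two sums differ by at most $N^2\delta$. They are rounded differently with probability at most $N^2\delta/\varepsilon=\varepsilon$. As payoffs lie in $[0,1]$, it suffices to show that the ideal rule earns at least $T(\boldsymbol t)-2\varepsilon$.

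Fix $\xi$. Under the ideal rule, $y$ does not depend on the nominees. Inequality (13) with $m=1$ gives $\sigma\le b_S(1)$. The least level in stage 2 therefore exists, and

$$b_S(y)\ge\sigma-\varepsilon.\tag{14}$$

We claim that stage 4, if reached, earns at least $y-\varepsilon$ in expectation. This is trivial for $y=0$, so let $m=y-\varepsilon\ge0$. If some agent in $C$ has net type above $m$, then stage 4 earns more than $m$ whoever the nominee is.

Otherwise $t_j\le m+c_j$ for all $j\in C$. If $y>m_0$, the minimality of $y$ and (13) give

$$b_S(m)<\sigma\le\sum_{j\in C}\lambda_j\ell_j^m(t_j).$$

If $y=m_0$, then (11), $T(\boldsymbol t)\ge0$, $u_B\le0$ and (10) give

$$b_S(m)<-1\le\sum_{j\in C}\lambda_ju_j(t_j)\le\sum_{j\in C}\lambda_j\ell_j^m(t_j).$$

In both cases $\sum_{j\in C}\lambda_ja_j(m)(t_j-m)>0$. Hence the nominee $j(m)$ exists, and his expected type exceeds $m$. This proves the claim.

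By the claim, (12) and (14), the ideal rule earns at least

$$\Pi^y(\boldsymbol t_B)+r^y(\boldsymbol t_B)(y-\varepsilon)\ge1+u_B+b_S(y)-\varepsilon\ge1+u_B+\sigma-2\varepsilon\ge T(\boldsymbol t)-2\varepsilon.\qquad\square$$

### Proof of Corollary 1

Let $N=\max\{2,\lceil5/\varepsilon\rceil\}$ and round the marginals down to multiples of $H/N$. For every set of at most $3N^5$ agents, solve the linear program (8) for these agents, with the mechanism included among the variables. There are polynomially many such sets, and the dimensions of each program are bounded in terms of $N$ alone. The proof of Theorem 4 shows that one of these programs has value at least $z^\star-5H/N$. Apply the best mechanism found to the rounded reports. $\square$
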